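# Predicting quantum channels over product distributions: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, de Dios Pont, Hsieh, Huang, Lange and Li showed that, for an arbitrary $n$-qubit channel $\mathcal E$, the map
$$\rho\mapsto \operatorname{Tr}(\mathcal O\,\mathcal E[\rho])$$
can be learned efficiently on average over any product distribution that is bounded away from being classical. We give a short, self-contained proof of their theorem. Under a suitable inner product, the spectral theorem supplies a basis that is orthogonal both as a set of operators and as a set of functions of the random input. One single-qubit estimate remains, and it follows by taking the determinant of a $2\times2$ eigenvalue equation. The proof also gives the optimal exponential rate for the underlying low-degree approximation.

## 1 Introduction

Why should the output of an arbitrarily complicated quantum channel be predictable? Huang, Chen and Preskill [HCP23] gave an answer for sufficiently symmetric input distributions: on average over the input, every bounded observable behaves like one of low Pauli degree. Their calculation takes only a few lines, but it needs each input qubit to be maximally mixed on average.

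Chen, de Dios Pont, Hsieh, Huang, Lange and Li [CDH+24] removed this restriction for product distributions $D^{\otimes n}$. Their only hypothesis concerns the second moment matrix $\mathcal S$ of the Bloch vector drawn from $D$. It excludes distributions close to a pair of antipodal points, which can encode arbitrary Boolean functions. Their "biased Pauli analysis" is considerably more involved than the unbiased calculation, because centering the Pauli operators destroys their orthogonality. This suggests the following question:

> *Can the short argument for unbiased inputs be made to work for every non-classical product distribution?*

We show that it can, and so obtain a simpler proof of their main result.

**Theorem 1.1** (Learning an unknown quantum channel; [CDH+24, Theorem 1.1]). *Fix $\varepsilon,\delta,\eta\in(0,1)$ and a known $n$-qubit observable $\mathcal O$ with $\|\mathcal O\|_{\rm op}\le1$. There is an algorithm with the following guarantee for every unknown $n$-qubit channel $\mathcal E$ and every unknown distribution $D$ on the Bloch sphere with $\|\mathcal S\|_{\rm op}\le1-\eta$. Using*
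$$\min\Big(2^{O(n)}/\varepsilon^2,\ n^{O(\log(1/\varepsilon)/\log(1/(1-\eta)))}\Big)\cdot\log(1/\delta)$$
*time and samples, it returns an efficiently computable $h$ which, with probability at least $1-\delta$, satisfies*
$$\mathbb E_{\rho\sim D^{\otimes n}}\big[(\operatorname{Tr}(\mathcal O\,\mathcal E[\rho])-h(\rho))^2\big]\le\varepsilon .$$

As usual, the complexity bound is up to an absolute constant factor, with $n\ge2$ and with $\log(1/\delta)$ read as at least $1$.

**A basis that is orthogonal in both senses.** Let $A=\mathcal E^\dagger[\mathcal O]$ and $\sigma=\mathbb E_D[\rho]$. The unbiased argument uses two properties of the Pauli basis. The operators are orthonormal, so the squared coefficients of $A$ sum to at most $1$. The functions $\rho\mapsto\operatorname{Tr}(P\rho)$ are also orthogonal, with norms that decay exponentially in the degree.

For biased inputs, [CDH+24] control the coefficients by expanding $\operatorname{Tr}(A^2\sigma^{\otimes n})\le1$. The underlying form $\operatorname{Tr}(BC\sigma)$ takes complex values on Hermitian matrices, and its real part does not factor over tensor products. Their proof therefore goes through an explicit rotated basis, an eigenvalue bound for real parts of tensor powers, and a two-case analysis of a rescaled covariance matrix.

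We keep their approximating polynomial, but analyze it with the Kubo–Martin–Schwinger (KMS) inner product
$$\langle B,C\rangle=\operatorname{Tr}(B\sqrt\sigma\,C\sqrt\sigma).$$
This form is real, and it factors over tensor products. The spectral theorem then gives a basis with both kinds of orthogonality, which we never have to compute. A determinant bounds the decay rate by $\sqrt{1-\eta}$, and the rest is the unbiased argument.

**The rate of approximation.** We obtain error $(1-\eta)^{(d+1)/2}$ at degree $d$, which is optimal up to a factor $O(\sqrt d)$. The estimates in the arXiv version of [CDH+24] give $(1-\eta')^d$ with $\eta'=\Theta(\eta^2)$ (see their Lemma 4.5), which yields the exponent in Theorem 1.1 for each fixed $\eta$. Our rate yields it with an absolute constant in the $O(\cdot)$.

**Organization.** Section 2 fixes notation and proves a standard regression bound. Section 3 proves Theorem 1.1. Section 4, which is not needed for the theorem, shows that the approximation rate is tight.

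### 1.1 Related work

**Low-degree learning.** Learning through a low-degree approximation goes back to Linial, Mansour and Nisan [LMN93], and was applied to arbitrary channels in [HCP23]. The closest work to ours is [CDH+24], which contains the only earlier proof of Theorem 1.1 that we know. We take three ideas from it: truncating around the mean state, using $\operatorname{Tr}(A^2\sigma^{\otimes n})\le1$, and finishing with regression. We use none of its lemmas.

**Maximal correlation.** Diagonalizing on one site and taking tensor products is the standard way to show that maximal correlation tensorizes. This property is due to Witsenhausen [Wit75], and Mossel [Mos10] gives the corresponding decay with the degree. Quantum versions appear in work of Beigi [Bei13] and, for the KMS inner product, of Cao and Lu [CL19].

Cao and Lu also use the Petz recovery map to bound the KMS contraction coefficient of a channel by the square root of any of its other $\chi^2$ contraction coefficients [CL19, Lemma 12]. For finitely supported $D$, the eigenvalue bound in our Lemma 3.2 can be deduced from their inequality, applied to the channel that prepares a state from its Bloch vector. Our contribution is to bring this viewpoint to channel prediction, with a direct proof by determinants that needs none of the general theory.

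## 2 Preliminaries

### 2.1 Bloch vectors and polynomials

Let $\vec P=(P_1,P_2,P_3)$ be the Pauli matrices, and let $|\cdot|$ denote the Euclidean norm. For $x\in\mathbb R^3$ put $\rho_x=\frac12(I+x\cdot\vec P)$. Each Hermitian $2\times2$ matrix has the form $aI+v\cdot\vec P$ with $a\in\mathbb R$ and $v\in\mathbb R^3$, and
$$\operatorname{Tr}\big((aI+v\cdot\vec P)\rho_x\big)=a+v\cdot x,\qquad \det(aI+v\cdot\vec P)=a^2-|v|^2. \tag{1}$$

We regard $D$ as a distribution on unit vectors $x$ and write
$$\mu=\mathbb E[x],\qquad \mathcal S=\mathbb E[xx^\top],\qquad \sigma=\rho_\mu .$$
Throughout, $\|\mathcal S\|_{\rm op}\le1-\eta$. Since $\mu\mu^\top\preceq\mathcal S$, we have $|\mu|<1$, so $\sigma$ is positive definite. Since $\operatorname{Tr}\mathcal S=1$, we also have $1-\eta\ge1/3$.

For $\mathbf x=(x_1,\dots,x_n)\in(\mathbb R^3)^n$, let $\rho_{\mathbf x}=\bigotimes_i\rho_{x_i}$. For $J\in\{0,1,2,3\}^n$, let $|J|$ count the nonzero entries of $J$, and let $\mathbf x^J=\prod_{i:J_i\ne0}x_{i,J_i}$. A *degree-$d$ polynomial* is a real combination of the monomials $\mathbf x^J$ with $|J|\le d$. For $d\le n$, the number $N_d$ of these monomials satisfies
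$$2^d\le N_d\le\min\big(4^n,(3n+1)^d\big). \tag{2}$$

### 2.2 Access model

We work in the model of [CDH+24] and need only one kind of experiment. Given the classical description of a sample $\mathbf x\sim D^{\otimes n}$, the learner prepares $\rho_{\mathbf x}$, applies $\mathcal E$, and measures $\mathcal O$ once. The outcome $y\in[-1,1]$ satisfies
$$\mathbb E[y\mid\mathbf x]=f(\mathbf x):=\operatorname{Tr}(A\rho_{\mathbf x}),\qquad A=\mathcal E^\dagger[\mathcal O].$$
The map $\mathcal E^\dagger$ is positive and unital, so $A$ is Hermitian with $\|A\|_{\rm op}\le1$. Running time counts experiments and arithmetic operations.

### 2.3 A generalization bound for regression

**Fact 2.1** (Ridge regression). *Let $(\phi,y)$ be a random element of $[-1,1]^N\times[-1,1]$, let $L(w)=\mathbb E[(y-w\cdot\phi)^2]$, and let $\gamma\in(0,1)$. Let $\widehat L$ be the empirical loss on $m=O(N^2\gamma^{-2}\log(2N/\delta))$ independent samples, and put $U(w)=\widehat L(w)+\gamma(1+|w|^2)$. With probability at least $1-\delta$,*
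$$L(w)\le U(w)\le L(w)+2\gamma(1+|w|^2)\qquad\text{for all }w\in\mathbb R^N. \tag{3}$$
*The minimizer of $U$ can be computed in time $O(mN^2+N^3)$.*

*Proof.* By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every entry of the empirical second moment matrix of $(\phi,y)$ is within $\gamma/(N+1)$ of its mean. The error matrix then has operator norm at most $\gamma$. Its quadratic form at $(w,-1)$ equals $\widehat L(w)-L(w)$, which gives (3). Minimizing the strictly convex quadratic $U$ amounts to solving one linear system. ∎

## 3 Learning an unknown quantum channel

The theorem rests on the fact that $f$ is close to its Taylor polynomial at the mean input.

**Lemma 3.1** (Low-degree approximation). *Let $f(\mathbf x)=\operatorname{Tr}(A\rho_{\mathbf x})$, where $A$ is Hermitian and $\|A\|_{\rm op}\le1$. For $0\le d\le n$, let $f^{\le d}$ be the degree-$d$ Taylor polynomial of $f$ at $\boldsymbol\mu=(\mu,\dots,\mu)$. Then*
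$$\mathbb E_{\mathbf x\sim D^{\otimes n}}\big[(f(\mathbf x)-f^{\le d}(\mathbf x))^2\big]\le(1-\eta)^{(d+1)/2}.$$
*Moreover, $f^{\le d}=\sum_{|J|\le d}w^\star_J\,\mathbf x^J$ with $|w^\star|\le N_d^2$.*

We first deduce the theorem.

*Proof of Theorem 1.1, assuming Lemma 3.1.* Suppose $\varepsilon\le1/2$; Remark 3.4 covers larger values. Set
$$k=\frac{\log(1/\varepsilon)}{\log(1/(1-\eta))},\qquad d=\min(n,\lfloor8k\rfloor),\qquad N=N_d,\qquad\gamma=\frac{\varepsilon}{8N^4}.$$
The algorithm has three steps.

1. Collect $m$ examples $(\mathbf x,y)$, with $m$ as in Fact 2.1.
2. Compute the minimizer $\hat w$ of $U$ for the features $\phi(\mathbf x)=(\mathbf x^J)_{|J|\le d}$.
3. Output $h(\rho_{\mathbf x})=\hat w\cdot\phi(\mathbf x)$.

We have $\mathbb E[(f-f^{\le d})^2]\le(1-\eta)^{4k}=\varepsilon^4$. This follows from Lemma 3.1 if $d<n$, and from $f^{\le d}=f$ if $d=n$. On the event (3),
$$L(\hat w)\le U(\hat w)\le U(w^\star)\le L(w^\star)+\varepsilon/2. \tag{4}$$
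Since $\mathbb E[y\mid\mathbf x]=f(\mathbf x)$, the loss $L(w)$ equals $\mathbb E[(f-w\cdot\phi)^2]$ plus a constant independent of $w$. Hence $\mathbb E[(f-h)^2]\le\varepsilon^4+\varepsilon/2\le\varepsilon$.

The algorithm uses $\operatorname{poly}(N)\,\varepsilon^{-2}\log(1/\delta)$ time and samples, and $h$ can be evaluated in time $\operatorname{poly}(N)$. The first bound in the theorem follows from $N\le4^n$. The second follows from $N\le(3n+1)^{8k}=n^{O(k)}$ and $1/\varepsilon=(1-\eta)^{-k}\le3^k=n^{O(k)}$. ∎

To prove Lemma 3.1 we need one statement about a single qubit.

**Lemma 3.2** (A doubly orthogonal basis). *The Hermitian $2\times2$ matrices have a basis $B_0=I,B_1,B_2,B_3$ such that, with $b_j(x)=\operatorname{Tr}(B_j\rho_x)$,*
$$\operatorname{Tr}(B_j\sqrt\sigma B_\ell\sqrt\sigma)=\mathbf 1[j=\ell],\qquad \mathbb E_D[b_jb_\ell]=\lambda_j\mathbf 1[j=\ell].$$
*Here $\lambda_0=1$. For $j\ge1$, the function $b_j$ is a linear form in $x-\mu$, and $\lambda_j\le\sqrt{1-\eta}$.*

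*Proof.* Consider two real symmetric bilinear forms on Hermitian matrices:
$$\langle B,C\rangle=\operatorname{Tr}(B\sqrt\sigma C\sqrt\sigma),\qquad Q(B,C)=\mathbb E[\operatorname{Tr}(B\rho_x)\operatorname{Tr}(C\rho_x)].$$
The first is an inner product, because $\langle B,B\rangle=\|\sigma^{1/4}B\sigma^{1/4}\|_F^2$. Since $Q(I,C)=\operatorname{Tr}(C\sigma)=\langle I,C\rangle$, the identity is a unit eigenvector of $Q$ for this inner product, with eigenvalue $1$. By the spectral theorem it extends to an orthonormal eigenbasis, so that $Q(B_j,\cdot)=\lambda_j\langle B_j,\cdot\rangle$. This gives both orthogonality relations.

Now fix $j\ge1$ and drop the subscript. We have $\mathbb E[b]=\langle I,B\rangle=0$, so by (1) there is $v\ne0$ with
$$B=v\cdot\vec P-(v\cdot\mu)I,\qquad b(x)=v\cdot(x-\mu).$$
Put $V=-\det B=|v|^2-(v\cdot\mu)^2>0$. The hypothesis on $\mathcal S$ gives
$$\mathbb E[b^2]=v^\top\mathcal Sv-(v\cdot\mu)^2\le(1-\eta)V.$$
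Written as a matrix identity, the eigenvalue equation is
$$\lambda\sqrt\sigma B\sqrt\sigma=\mathbb E[b(x)\rho_x]=\tfrac12\,u\cdot\vec P,\qquad\text{where } u=\mathbb E[b(x)(x-\mu)].$$
Take determinants using (1), multiply by $-4$, and apply Cauchy–Schwarz:
$$\lambda^2\,V\,(1-|\mu|^2)=|u|^2\le\mathbb E[b^2]\cdot\mathbb E|x-\mu|^2\le(1-\eta)\,V\,(1-|\mu|^2).$$
Thus $\lambda^2\le1-\eta$. ∎

*Proof of Lemma 3.1.* Let $B_J=\bigotimes_iB_{J_i}$ and $b_J(\mathbf x)=\prod_ib_{J_i}(x_i)$. Expand $A=\sum_J\alpha_JB_J$ with real coefficients, so that $f=\sum_J\alpha_Jb_J$. Both orthogonality relations of Lemma 3.2 multiply across qubits. With $\tau=\sigma^{\otimes n}$, the first relation and Cauchy–Schwarz give
$$\sum_J\alpha_J^2=\operatorname{Tr}(A\sqrt\tau A\sqrt\tau)\le\|A\sqrt\tau\|_F^2=\operatorname{Tr}(A^2\tau)\le1. \tag{5}$$
Each $b_J$ is homogeneous of degree $|J|$ in $\mathbf x-\boldsymbol\mu$, so $f^{\le d}=\sum_{|J|\le d}\alpha_Jb_J$. The second relation now gives
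$$\mathbb E[(f-f^{\le d})^2]=\sum_{|J|>d}\alpha_J^2\prod_i\lambda_{J_i}\le(1-\eta)^{(d+1)/2}\sum_{|J|>d}\alpha_J^2. \tag{6}$$
Together, (5) and (6) prove the error bound.

To bound $w^\star$, substitute $\rho_{x_i}=\sigma+\sum_{j=1}^3(x_{i,j}-\mu_j)P_j/2$ into $f$. The matrices $\sigma$ and $P_j/2$ have trace norm $1$, so the coefficient of each $(\mathbf x-\boldsymbol\mu)^J$ lies in $[-1,1]$. For $|J|\le d$, this product expands into at most $2^d$ monomials with coefficients in $[-1,1]$. Hence $|w^\star|\le\|w^\star\|_1\le2^dN_d\le N_d^2$ by (2). ∎

**Remark 3.3** (Different marginals). Suppose that the qubits are drawn independently from different distributions, each satisfying the second moment bound. Apply Lemma 3.2 to each qubit separately and take $\tau=\bigotimes_i\sigma_i$. The algorithm and the rest of the proof are unchanged. This recovers the extension in [CDH+24, Remark 1.2].

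**Remark 3.4** (The range $\varepsilon>1/2$). One extra comparison gives the stated exponent uniformly as $\varepsilon\to1$. Run the same algorithm, but keep $\hat w$ only if $U(\hat w)\le U(0)-2\gamma$, and output $0$ otherwise. By (3), the output has loss at most $L(0)$. This suffices when $\mathbb E[f^2]\le\varepsilon$.

Suppose instead that $\mathbb E[f^2]>\varepsilon$. Let $T=\mathbb E[(f-f^{\le d})^2]$ and $t=\sum_{|J|>d}\alpha_J^2$. By (6) we have $T\le\varepsilon^4t$, and so by (5),
$$\varepsilon<\mathbb E[f^2]\le1-t+T\le1-(\varepsilon^{-4}-1)T\le1-4(1-\varepsilon)T/\varepsilon .$$
Hence $T<\varepsilon/4$ and $L(w^\star)<L(0)-3\varepsilon/4$. Then (4) gives $U(\hat w)<L(0)-\varepsilon/4\le U(0)-2\gamma$. So $\hat w$ is kept, and its error is at most $T+\varepsilon/2<\varepsilon$.

## 4 A lower bound for low-degree approximation

The square root in Lemma 3.2 cannot be removed. Our example pairs each bit string with its complement, an idea from the parity measurement of Bennett, Mor and Smolin [BMS96].

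**Proposition 4.1.** *Let $\eta\le1/2$, and let $D$ be uniform on the two points $(\pm\sqrt{1-\eta},0,\sqrt\eta)$, so that $\|\mathcal S\|_{\rm op}=1-\eta$. For each odd $d$ and all sufficiently large $n$, there is an observable $A$ with $\|A\|_{\rm op}\le1$ such that every degree-$d$ polynomial $g$ satisfies*
$$\mathbb E\big[(\operatorname{Tr}(A\rho_{\mathbf x})-g(\mathbf x))^2\big]\ge\frac{(1-\eta)^{(d+1)/2}}{5\sqrt{d+1}}.$$

*Proof.* Put $r=d+1$ and $s=\sqrt{1-\eta}$. The off-diagonal entries of $\rho_{x_i}$ equal $z_is/2$ for a uniform sign $z_i$. Its diagonal entries are fixed and have product $s^2/4$.

On $r$ qubits, let $H=\sum_a|a\rangle\langle\bar a|$, where $a$ ranges over bit strings of weight $r/2$ and $\bar a$ is the complement of $a$. Then $\Pi=H^2$ projects onto the span of these strings. For an $r$-qubit input $\rho$,
$$\operatorname{Tr}(H\rho)=\beta z_1\cdots z_r,\qquad\operatorname{Tr}(\Pi\rho)=\beta,\qquad\text{where }\beta=\binom r{r/2}\Big(\frac s2\Big)^r\ge\frac{s^r}{\sqrt{2r}}.$$
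Take $M=\lceil1/\beta\rceil$ disjoint blocks of $r$ qubits, and set
$$A=\sum_{j=1}^M(I-\Pi)^{\otimes(j-1)}\otimes H\otimes I.$$
The summands are supported on mutually orthogonal subspaces, so $\|A\|_{\rm op}\le1$. Writing $\chi_j$ for the product of the signs in block $j$, we have $f=\sum_j\beta(1-\beta)^{j-1}\chi_j$.

A monomial of degree at most $d$ misses a qubit in every block, so $g$ is orthogonal to $f$. Therefore
$$\mathbb E[(f-g)^2]\ge\mathbb E[f^2]=\beta\cdot\frac{1-(1-\beta)^{2M}}{2-\beta}\ge\frac\beta3\ge\frac{s^r}{5\sqrt r}.\qquad∎$$
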